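\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\newcommand{\K}{{\sf K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\s}{\mathbf{s}}

\title{Strategic Coalitions in Finite Deterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and coalition know-how for agents with perfect recall. This paper asks which further principles hold if the transition system is finite and deterministic. For a finite set of agents, neither assumption alone yields a new principle, but the two together do. With one agent, a single additional axiom schema gives a complete and decidable logical system. With two or more agents, no recursive axiomatization exists: the set of valid formulae is $\Pi^0_1$-complete.
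\end{abstract}

\section{Introduction}

A robot that cannot predict the next reading of its sensor may blame either chance or its own ignorance. Suppose that robot $a$ has only one instruction and watches a lamp, and let $p$ say that the lamp is on. Transition system $T_1$ has two states, ``on'' and ``off''. The robot can tell them apart, and either state can follow either state. Thus the robot always knows whether $p$ holds, but it never knows how to achieve $p$ or how to achieve $\neg p$. In the language of Naumov and Tao~\cite{nt18}, where $\K$ stands for knowledge, $\H$ for one-step know-how, and $\K_\varnothing$ means ``under every history'', system $T_1$ satisfies
\begin{equation}\label{coin}
\K_\varnothing\big((\K_a p\vee\K_a\neg p)\wedge\neg\H_a p\wedge\neg\H_a\neg p\big).
\end{equation}

Chance is not needed for this. Let the states of system $T_2$ be the infinite sequences of bits. The lamp shows the first bit, the robot sees only the lamp, and each transition deletes the first bit. System $T_2$ is deterministic, and it also satisfies~(\ref{coin}).

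Now try to make $T_2$ finite. In system $T_3$, a state is a pair of bits $(x,y)$, the lamp shows $x$, and the next state is $(y,1-x)$. This would fool a robot without memory forever. A robot with perfect recall knows the state after one transition, so formula~(\ref{coin}) fails. In fact, it fails in every finite deterministic system.

\subsubsection*{Universal Principles}

Both introductory examples in~\cite{nt18} are finite and deterministic, while the canonical system there is neither. We ask what the logic of finite deterministic systems is. Throughout, the set $\A$ of all agents is finite and every vote has at least one outcome.

The axioms of~\cite{nt18} turn out to be complete for finite systems, as its authors expected, and also for deterministic systems (Theorem~\ref{separate}). What they miss is that in a system with both properties the coalition $\A$ can be surprised only a bounded number of times, because each surprise rules out an initial state. We express this by the {\em finite surprise} principle. For one agent, it is the only principle that has to be added (Theorem~\ref{one agent}).

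\subsubsection*{Multiagent Systems}

The main result of the paper is that for two or more agents no recursively enumerable list of principles suffices (Theorem~\ref{main}). Both the empty coalition and the coalition of all agents are needed for this. For formulae without $\H_\A$, and for formulae without the empty coalition, the original axioms remain complete (Theorem~\ref{fragments}).

The proof rests on the following picture. The language cannot describe all outcomes of all votes, but it can describe those outcomes that do not surprise coalition $\A$. We arrange histories in a queue, in which neighbors are indistinguishable to two agents in turn. Between surprises, each member of the queue applies one step of a cellular automaton to a stream of signals. From time to time a bell rings and the queue advances. The bell surprises every member that is not idle, and idle members carry only zeros. Since nobody can be surprised too often, an idle member must stand within a bounded distance from the front. This is possible exactly when the automaton is nilpotent.

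\subsubsection*{Literature Review}

Coalition power was axiomatized by Pauly~\cite{p02}. Li and Ju~\cite{lj24} give complete systems with and without determinism under perfect information, where determinism is captured by one axiom. Complete systems for knowledge and know-how are given in~\cite{aa19,fhlw17,nt18aij}, and for coalitions with perfect recall in~\cite{nt18}, which is the closest work. We are not aware of an earlier study of that logic over finite deterministic systems.

Perfect recall is known to cause undecidability in combination with common knowledge, both for validity~\cite{hv89} and for model checking~\cite{m98}, and in combination with long-term strategies of agents who do not share information~\cite{dt11}. The idea of reading a chain of indistinguishable histories as a computation comes from this line of work; see also~\cite{bb15}. The present language has neither common knowledge nor long-term strategies. Its model checking problem is decidable, and so is validity over all systems. Undecidability arises here from the restriction of the class of models, as in Trakhtenbrot's theorem~\cite{t50}. The observation that uncertainty cannot grow under deterministic transitions is familiar from planning~\cite{l96,b09}. The undecidable problem that we use is due to Kari~\cite{k92}.

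\subsubsection*{Outline}

Sections~\ref{syntax} and~\ref{axioms} give the semantics and the axioms, and Section~\ref{examples} gives sample derivations. Soundness is proved in Section~\ref{soundness} and the three completeness theorems in Section~\ref{completeness}. Section~\ref{negative} proves the main result; it does not depend on Section~\ref{completeness}.

\section{Syntax and Semantics}\label{syntax}

We fix a finite nonempty set of agents $\A$ and a countably infinite set of propositional variables. Subsets of $\A$ are called coalitions. The first three definitions follow~\cite{nt18}, except that regularity is built into the notion of a system.

\begin{definition}
A {\em system} $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set of states $W$, equivalence relations $\sim_a$ on $W$, a nonempty set of choices $V$, a mechanism $M\subseteq W\times V^\A\times W$, and a valuation $\pi$ that assigns a set of states to each variable. We require each pair $(w,\s)\in W\times V^\A$ to have a {\em successor}, that is, a state $w'$ with $(w,\s,w')\in M$. The system is {\em deterministic} if successors are unique, and {\em finite} if $W$ and $V$ are finite.
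\end{definition}

We write $w\sim_C w'$ if $w\sim_a w'$ for all $a\in C$, and $\s=_C\s'$ if $(\s)_a=(\s')_a$ for all $a\in C$.

\begin{definition}
A {\em history} of length $n\ge0$ is a sequence $h=(w_0,\s_1,w_1,\dots,\s_n,w_n)$ in which every {\em step} $(w_i,\s_{i+1},w_{i+1})$ belongs to $M$. We write $h\approx_a h'$ if the two histories have the same length, their corresponding states are related by $\sim_a$, and agent $a$ casts the same votes in both. We write $h\approx_C h'$ if $h\approx_a h'$ for all $a\in C$.
\end{definition}

In particular, $\approx_\varnothing$ relates any two histories. The last state of $h$ is denoted by $hd(h)$, its prefix of length $t$ by $h|t$, and its extension by one step by $h::\s::w$. Formulae are given by the grammar $\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\K_C\phi\mid\H_C\phi$, with the usual abbreviations.

\begin{definition}\label{sat}
The relation $h\Vdash\phi$ treats Boolean connectives classically, and
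\begin{enumerate}
\item $h\Vdash p$ if $hd(h)\in\pi(p)$,
\item $h\Vdash\K_C\phi$ if $\phi$ holds at all histories $h'\approx_C h$,
\item $h\Vdash\H_C\phi$ if, for some $\s\in V^C$, formula $\phi$ holds at all histories $h'::\s'::w'$ with $h'\approx_C h$ and $\s'=_C\s$.
\end{enumerate}
A formula is {\em valid} in a system if it holds at all of its histories.
\end{definition}

The next lemma generalizes the passage from $T_1$ to $T_2$. Call a step $(w,\s,w')$ {\em branching} if the pair $(w,\s)$ has more than one successor.

\begin{lemma}\label{hide}
For each finite system $S$ there is a deterministic system $S'$ with the same valid formulae. If no history of $S$ has more than $k$ branching steps, then $S'$ can be chosen finite.
\end{lemma}
\begin{proof}
Let $G$ be the finite set of functions that select a successor for each pair $(w,\s)$. A state of $S'$ is a pair $(w,\bar g)$, where $\bar g=(g_0,g_1,\dots)$ is a sequence of elements of $G$. The sequence is infinite for the first claim and has length $k+1$ for the second. Indistinguishability and the valuation ignore $\bar g$. Under profile $\s$, the first component changes to $g_0(w,\s)$. If this step of $S$ is branching, then $\bar g$ is shifted by one place, cyclically in the finite case. Otherwise $\bar g$ is unchanged.

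Erasing the second components maps histories of $S'$ to histories of $S$. This map is onto, because the $i$-th branching step of a given history can be prescribed by $g_{i-1}$. It preserves votes, and it preserves and reflects each relation $\approx_C$. Hence it maps each set of histories quantified over in Definition~\ref{sat} onto the corresponding set in $S$. By induction on formulae, it preserves truth and falsehood.
\end{proof}

Much stronger versions of the following lemma are known~\cite{deg10}.

\begin{lemma}\label{check}
It is decidable whether a given formula is valid in a given finite system.
\end{lemma}
\begin{proof}
Histories form a regular language over the alphabet $W\cup V^\A$. For each $C$ and each $\s\in V^C$, both the relation $\approx_C$ and the relation between $h$ and $h'::\s'::w'$ in Definition~\ref{sat} are recognized by finite transducers. Regular languages are effectively closed under Boolean operations and under preimages by such relations, and $V^C$ is finite. Thus, by induction on $\phi$, one can compute an automaton for $\{h\mid h\nVdash\phi\}$ and test it for emptiness.
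\end{proof}

\section{Axioms}\label{axioms}

The logical system of~\cite{nt18} has all propositional tautologies and these axioms:
\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Monotonicity: $\K_C\phi\to\K_D\phi$, for $C\subseteq D$,
\item Strategic Positive Introspection: $\H_C\phi\to\K_C\H_C\phi$,
\item Cooperation: $\H_C(\phi\to\psi)\to(\H_D\phi\to\H_{C\cup D}\psi)$, for disjoint $C$ and $D$,
\item Empty Coalition: $\K_\varnothing\phi\to\H_\varnothing\phi$,
\item Perfect Recall: $\H_D\phi\to\H_D\K_C\phi$, for $D\subseteq C\ne\varnothing$,
\item Unachievability of Falsehood: $\neg\H_C\bot$.
\end{enumerate}
Its rules are Modus Ponens and the two necessitation rules, which derive $\K_C\phi$ and $\H_C\phi$ from $\phi$. We write $\vdash\phi$ for provability in this system. We write $\vdash^+\phi$ for provability with the following additional axiom, in which $n\ge1$ and $\chi$ abbreviates $\K_\A\chi_1\vee\dots\vee\K_\A\chi_n$:
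\begin{enumerate}
\item[10.] Finite Surprise:
$$
\K_\varnothing\bigwedge_{i=1}^n\Big(\K_\A\chi_i\to\H_\A\phi_i\wedge\neg\H_\A(\phi_i\wedge\neg\chi)\wedge\bigwedge_{j=i}^n\neg\H_\A(\phi_i\wedge\chi_j)\Big)\to\neg\chi.
$$
\end{enumerate}
Informally, the premise says that by pursuing goal $\phi_i$ in situation $\chi_i$ the agents may stay in the region $\chi$ forever, and that each such step either surprises them or lowers the index $i$. Derivations from a set of hypotheses use only theorems and Modus Ponens.

\section{Derivation Examples}\label{examples}

The first lemma collects Lemmas 6--9 of~\cite{nt18}, combined with the introspection and Monotonicity axioms. Their derivations work equally for $\vdash^+$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $\theta$ is $\K_D\psi$, $\H_D\psi$, or the negation of one of them, and $D\subseteq C$, then $\vdash\theta\to\K_C\theta$.
\item If $\phi_1,\dots,\phi_n\vdash\psi$, then $\K_C\phi_1,\dots,\K_C\phi_n\vdash\K_C\psi$.
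\item If $\phi_1,\dots,\phi_n\vdash\psi$ and $D_1,\dots,D_n$ are pairwise disjoint subsets of $C$, then $\H_{D_1}\phi_1,\dots,\H_{D_n}\phi_n\vdash\H_C\psi$.
\end{enumerate}
\end{lemma}

Next we refute formula~(\ref{coin}), with $\A$ in place of $a$.

\begin{lemma}
$\vdash^+\neg\K_\varnothing\gamma$, where $\gamma$ is $(\K_\A p\vee\K_\A\neg p)\wedge\neg\H_\A p\wedge\neg\H_\A\neg p$.
\end{lemma}
\begin{proof}
Let $\K_\varnothing\delta\to\neg\chi$ be the instance of Finite Surprise with $\chi_1=p$, $\chi_2=\neg p$, and $\phi_1=\phi_2=\top$. Assume $\K_\varnothing\gamma$. The Empty Coalition axiom gives $\H_\varnothing\chi$. Hence $\neg\H_\A(\top\wedge\neg\chi)$ follows by Lemma~\ref{basic} and Unachievability of Falsehood. The formulae $\neg\H_\A(\top\wedge\chi_j)$ follow from $\gamma$, and $\H_\A\top$ is a theorem. Thus $\K_\varnothing\gamma\vdash\delta$, and so $\K_\varnothing\gamma\vdash\K_\varnothing\delta$ by Lemma~\ref{basic}. Therefore $\K_\varnothing\gamma\vdash^+\neg\chi$, whereas $\K_\varnothing\gamma\vdash\chi$ by the Truth axiom.
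\end{proof}

\section{Soundness}\label{soundness}

\begin{theorem}\label{sound}
If $\vdash\phi$, then $\phi$ is valid in all systems. If $\vdash^+\phi$, then $\phi$ is valid in all finite deterministic systems.
\end{theorem}

The first claim is Theorem~1 of~\cite{nt18}. The rules preserve validity in each system, so only the new axiom has to be checked. Let $\|h\|$ be the number of histories $h'$ such that $h'\approx_\A h$.

\begin{lemma}\label{surprise}
In a deterministic system with $N$ states, $1\le\|h::\s::w\|\le\|h\|\le N$. If $h::\s::w\Vdash\K_\A\phi$ and $h\nVdash\H_\A\phi$, then $\|h::\s::w\|<\|h\|$.
\end{lemma}
\begin{proof}
Histories related by $\approx_\A$ have the same votes, so each is determined by its first state. Thus $\|h\|\le N$. Each $h'\approx_\A h$ has exactly one extension by $\s$, and every history equivalent to $h::\s::w$ is one of these $\|h\|$ extensions. If $\|h::\s::w\|=\|h\|$, then all of these extensions are equivalent to $h::\s::w$. In that case $h::\s::w\Vdash\K_\A\phi$ implies that $\s$ witnesses $h\Vdash\H_\A\phi$.
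\end{proof}

\begin{lemma}
The Finite Surprise axiom is valid in every finite deterministic system.
\end{lemma}
\begin{proof}
Suppose that its premise and $\chi$ hold at some history. Among the pairs $(h,i)$ with $h\Vdash\K_\A\chi_i$, choose one for which $(\|h\|,i)$ is lexicographically least. Let $\s$ witness $h\Vdash\H_\A\phi_i$. Since $h\nVdash\H_\A(\phi_i\wedge\neg\chi)$, there is a history $g=h'::\s::w$ such that $h'\approx_\A h$ and $g\Vdash\K_\A\chi_j$ for some $j$. Also $g\Vdash\K_\A\phi_i$, by the choice of $\s$. Lemma~\ref{surprise} gives $\|g\|\le\|h'\|=\|h\|$, so minimality implies $\|g\|=\|h'\|$ and $j\ge i$. By the same lemma, $h'\Vdash\H_\A(\phi_i\wedge\chi_j)$. Hence this formula holds at $h$, contrary to the premise.
\end{proof}

\section{Completeness}\label{completeness}

Until the final steps, consistency may be read with respect to either $\vdash$ or $\vdash^+$. Fix a maximal consistent set $X_0$. Fix also a finite set of formulae $\Gamma$ that is closed under subformulae and contains $\K_C\psi$ whenever it contains $\H_C\psi$.

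Let $\Omega_0$ consist of the maximal consistent sets that contain the same formulae $\K_\varnothing\psi$ as $X_0$. By Lemma~\ref{basic} and the Truth axiom, they also contain the same formulae $\H_\varnothing\psi$. Let $\Omega_1$ consist of those $X\in\Omega_0$ that include $\{\psi\mid\H_\varnothing\psi\in X_0\}$. These are the sets that may be used after a transition.

\subsubsection*{Child Lemmas}

\begin{lemma}\label{K child}
If $X\in\Omega_e$ and $\K_C\psi\notin X$, then there is $X'\in\Omega_0$ that omits $\psi$ and agrees with $X$ on all formulae $\K_D\theta$ and $\H_D\theta$ with $D\subseteq C$. If $C\ne\varnothing$, then $X'$ can be chosen in $\Omega_e$.
\end{lemma}
\begin{proof}
The set $\{\neg\psi\}\cup\{\theta\mid\K_C\theta\in X\}$ is consistent by part 2 of Lemma~\ref{basic}. Let $X'$ be a maximal consistent extension of it. Part 1 of that lemma gives the required agreement, and hence $X'\in\Omega_0$. Suppose that $e=1$, $C\neq\varnothing$, and $\H_\varnothing\theta\in X_0$. Then $\H_\varnothing\K_C\theta\in X_0$ by Perfect Recall. Thus $\K_C\theta\in X$ and $\theta\in X'$.
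\end{proof}

\begin{lemma}\label{H child}
Let $X\in\Omega_0$ omit $\H_C\psi$ and contain $\H_{D_1}\psi_1,\dots,\H_{D_k}\psi_k$, where $k\ge0$ and the $D_i$ are pairwise disjoint nonempty subsets of $C$. Then some $X'\in\Omega_1$ omits $\psi$ and contains every $\K_{D_i}\psi_i$.
\end{lemma}
\begin{proof}
By Perfect Recall, $\H_{D_i}\K_{D_i}\psi_i\in X$ for each $i$. Hence the set
$$\{\neg\psi,\K_{D_1}\psi_1,\dots,\K_{D_k}\psi_k\}\cup\{\theta\mid\H_\varnothing\theta\in X\}$$
is consistent by part 3 of Lemma~\ref{basic}. Let $X'$ be a maximal consistent extension of it. If $\theta\in X$ has the form $\K_\varnothing\theta'$ or $\neg\K_\varnothing\theta'$, then $\H_\varnothing\theta\in X$ by Lemma~\ref{basic} and the Empty Coalition axiom. Thus $\theta\in X'$. It follows that $X'\in\Omega_0$, and then $X'\in\Omega_1$ by construction.
\end{proof}

\subsubsection*{Canonical Systems}

A {\em type} is a pair $(X\cap\Gamma,e)$ with $e\in\{0,1\}$ and $X\in\Omega_e$. We call $e$ its {\em flag} and say that the type contains the formulae in $X\cap\Gamma$. Let $m$ be the number of types. For $C\ne\varnothing$, two types are {\em $C$-alike} if they have the same flag and contain the same formulae $\K_D\theta$ and $\H_D\theta$ with $D\subseteq C$. Fix a function $\kappa_C$ from types to $\mathbb Z_m$ that takes equal values exactly on $C$-alike types.

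To obtain distributed knowledge in a finite system, we split each value $\kappa_C(t)$ into shares held by the members of $C$, as in additive secret sharing.

\begin{definition}
A vector $z=(z_{C,a})_{a\in C\subseteq\A}$ over $\mathbb Z_m$ {\em fits} type $t$ if $\sum_{a\in C}z_{C,a}=\kappa_C(t)$ for all nonempty $C$. Let $\T(z)$ be the set of types that $z$ fits. Vector $z$ is a {\em view} if $\T(z)\neq\varnothing$. For views, let $z\sim_a z'$ if $z_{C,a}=z'_{C,a}$ for all $C\ni a$.
\end{definition}

Every type is fitted by a view, and each $\T(z)$ is a class of $\A$-alike types. So we may speak of the flag of a view, and write $\K_C\psi\in z$ or $\H_C\psi\in z$.

\begin{lemma}\label{shares}
Let $C\ne\varnothing$ and $t\in\T(z)$. A type $t'$ is $C$-alike to $t$ iff $t'\in\T(z')$ for some view $z'\sim_C z$. Consequently, if $\K_C\psi\in\Gamma$ and $\K_C\psi\notin z$, then $\psi$ is missing from a type in $\T(z')$ for some $z'\sim_C z$.
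\end{lemma}
\begin{proof}
If $z'\sim_C z$, then the shares of $\kappa_C$ in the two views coincide, so their types are $C$-alike. Conversely, let $t'$ be $C$-alike to $t$. Then $\kappa_D(t)=\kappa_D(t')$ for all nonempty $D\subseteq C$. For each $D\nsubseteq C$, change one share $z_{D,a}$ with $a\in D\setminus C$ so that the sum becomes $\kappa_D(t')$. The result is the required view $z'$. The last claim follows by Lemma~\ref{K child}.
\end{proof}

\begin{definition}
A {\em skeleton} over a finite nonempty set $V$ is a set $R$ of triples $(z,\s,z')$, with $z,z'$ views and $\s\in V^\A$, such that
\begin{enumerate}
\item[(R1)] each pair $(z,\s)$ has a successor, and all successors have flag $1$;
\item[(R2)] if $(z,\s,z')\in R$, $C\ne\varnothing$, and $z'\sim_C z''$, then $(z,\s',z'')\in R$ for some $\s'=_C\s$;
\item[(R3)] for each $\H_C\psi\in\Gamma$ with $C\neq\varnothing$ there is $\s\in V^C$ such that $\K_C\psi\in z'$ whenever $\H_C\psi\in z$, $(z,\s',z')\in R$, and $\s'=_C\s$;
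\item[(R4)] if $\H_C\psi\in\Gamma$, $\H_C\psi\notin z$, and $\s\in V^C$, then there is $(y,\s',z')\in R$ such that $\s'=_C\s$, a type in $\T(z')$ omits $\psi$, and $y=z$ if $C\ne\varnothing$.
\end{enumerate}
\end{definition}

For each view $z$, fix a surjection $j\mapsto t(z,j)$ from $\mathbb Z_m$ onto $\T(z)$.

\begin{definition}
The states of the finite system $ETS(R)$ are the pairs $(z,j)$ of a view and an {\em index} $j\in\mathbb Z_m$. Let $(z,j)\sim_a(z',j')$ if $z\sim_a z'$. The mechanism consists of the triples $((z,j),\s,(z',j))$ with $(z,\s,z')\in R$. Variable $p$ is true in state $(z,j)$ if $t(z,j)$ contains $p$.
\end{definition}

Thus a history is a path in $R$ together with one index. Changing the index gives an $\approx_\A$-equivalent history.

\begin{lemma}\label{truth}
For each $\phi\in\Gamma$ and each history $h$ of $ETS(R)$, $h\Vdash\phi$ iff $t(hd(h))$ contains $\phi$.
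\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables and Boolean connectives are immediate. Let $z$ be the last view of $h$. Note that if $h'\approx_C h$, then the last view of $h'$ agrees with $z$ on formulae $\K_C\psi$ and $\H_C\psi$. For $C\ne\varnothing$ this is Lemma~\ref{shares}, and for $C=\varnothing$ it holds because all types agree on such formulae.

If $\K_C\psi\in z$, then $h\Vdash\K_C\psi$ by this observation, the Truth axiom, and the induction hypothesis.

Suppose that $\K_C\psi\notin z$. If $C=\varnothing$, then some type omits $\psi$ by Lemma~\ref{K child}, so $\psi$ fails at a history of length $0$. Otherwise, Lemma~\ref{shares} gives $z'\sim_C z$ and $j'$ such that $t(z',j')$ omits $\psi$. In $h$, replace the last view by $z'$ and the index by $j'$. If $h$ has positive length, also adjust its last profile by (R2). The result is a history $h'\approx_C h$ with $h'\nVdash\psi$.

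Suppose that $\H_C\psi\in z$. If $C=\varnothing$, then all types with flag $1$ contain $\psi$, so $h\Vdash\H_C\psi$ by (R1). Otherwise, the profile given by (R3) witnesses $h\Vdash\H_C\psi$, by the observation above and the Truth axiom.

Finally, suppose that $\H_C\psi\notin z$ and $\s\in V^C$. Take $(y,\s',z')$ from (R4) and $j'$ such that $t(z',j')$ omits $\psi$. Let $h'$ be $h$ with its index changed to $j'$ if $C\ne\varnothing$, and the one-state history $(y,j')$ otherwise. Then $h'\approx_C h$ and $h'::\s'::(z',j')\nVdash\psi$. Hence $h\nVdash\H_C\psi$.
\end{proof}

\subsubsection*{Three Skeletons}

Let $V_0$ consist of the formulae of the form $\H_D\theta$ in $\Gamma$ and an abstention $*$. A pair $(z,\s)$ {\em triggers} $\H_D\theta$ if $D\ne\varnothing$, $\H_D\theta\in z$, and every member of $D$ votes for the formula $\H_D\theta$. Let $(z,\s,z')\in R_0$ if $z'$ has flag $1$ and contains $\K_D\theta$ for each triggered formula $\H_D\theta$.\footnote{The outcome $\K_D\theta$, rather than $\theta$, is what makes (R2) true. The proof of Lemma~20 in the arXiv version of~\cite{nt18} uses such an outcome, although the canonical mechanism defined there guarantees only $\theta$. We therefore do not rely on the completeness theorem of that paper. For finite $\A$, it follows from Theorem~\ref{separate}.}

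\begin{lemma}\label{R0}
$R_0$ is a skeleton, and it satisfies (R4) with $y=z$ for every $C$.
\end{lemma}
\begin{proof}
For (R3), let all members of $C$ vote for $\H_C\psi$.

For (R2), obtain $\s'$ from $\s$ by letting all agents outside $C$ abstain. If $(z,\s')$ triggers $\H_D\theta$, then $D\subseteq C$ and $(z,\s)$ triggers it too. Hence $\K_D\theta\in z'$. By Lemma~\ref{shares}, view $z''$ also contains $\K_D\theta$ and has flag $1$.

For (R4), extend $\s$ to $\s'$ by abstentions. The coalitions of distinct formulae triggered by $(z,\s')$ are disjoint subsets of $C$. Apply Lemma~\ref{H child} to these formulae and to a set $X$ that gives rise to a type in $\T(z)$. Any view that fits $(X'\cap\Gamma,1)$ can serve as $z'$.

The same argument with $C=\A$ and $\psi=\bot$ proves (R1), by Unachievability of Falsehood.
\end{proof}

The second skeleton uses a familiar device from coalition logic~\cite{p02}: the outcome is selected by a sum of residues.

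\begin{lemma}\label{R1}
If $\Gamma$ has no formula $\H_\A\psi$, then there is a skeleton with unique successors.
\end{lemma}
\begin{proof}
Let $k$ be the number of views and $V=V_0\times\mathbb Z_k$. For each pair $(z,\s)$ with $\s\in V_0^\A$, fix a surjection from $\mathbb Z_k$ onto its $R_0$-successors. The first components of the votes determine $\s$, and the sum of the second components selects the successor. Conditions (R1) and (R3) are inherited from $R_0$. So are (R2) and (R4) for $C\neq\A$, because an agent outside $C$ can give the sum any value. For $C=\A$, condition (R4) is vacuous, and (R2) is trivial because $\sim_\A$ is equality on views.
\end{proof}

For the third skeleton, assume that $\A=\{a\}$, that $\H_a\top\in\Gamma$, and that consistency refers to $\vdash^+$. The {\em outlook} of a set $X$ is the set of formulae in $X\cap\Gamma$ that begin with a modality. Let $\mathcal P_e$ be the set of outlooks of members of $\Omega_e$. Views can now be identified with pairs $(P,e)$, where $P\in\mathcal P_e$.

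\begin{definition}
Let $\H_a\phi\in P\in\mathcal P_0$. A {\em move} for $(P,\phi)$ is a nonempty set $O\subseteq\mathcal P_1$ such that every member of $O$ contains $\K_a\phi$ and, for each $\H_a\psi\in\Gamma\setminus P$, some member of $O$ omits $\K_a\psi$.

A set $Y\subseteq\mathcal P_0$ is {\em ranked} if there is a function $r:Y\to\mathbb N$ such that each pair $(P,\phi)$ with $\H_a\phi\in P\in Y$ has a move $O\subseteq Y$ of one of two kinds: either $O=\{P'\}$ with $r(P')\le r(P)$, or $r(P')<r(P)$ for all $P'\in O$.
\end{definition}

The next proof follows the usual elimination procedure for co-B\"uchi games.

\begin{lemma}\label{ranked}
The set $\mathcal P_0$ is ranked.
\end{lemma}
\begin{proof}
The empty set is ranked. Let $Y$ be a maximal ranked set, and suppose that $Y\ne\mathcal P_0$. Every nonempty $U\subseteq\mathcal P_0\setminus Y$ has a member $P$ with a formula $\H_a\phi\in P$ such that no move for $(P,\phi)$ is a subset of $Y$ or a one-element subset of $U$. Indeed, otherwise we could rank $Y\cup U$ by giving all members of $U$ one sufficiently large rank. Removing such members one at a time, we list $\mathcal P_0\setminus Y$ as $P_1,\dots,P_n$, with formulae $\H_a\phi_i\in P_i$, so that
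\begin{equation}\label{no move}
\text{no move for $(P_i,\phi_i)$ is a subset of $Y$ or equals $\{P_j\}$ with $j\ge i$.}
\end{equation}
Let $\chi_i$ be the conjunction of the formulae in $P_i$ and the negations of all other formulae in $\Gamma$ that begin with a modality. By Lemma~\ref{basic} and the Truth axiom, $\vdash\chi_i\leftrightarrow\K_a\chi_i$. Thus a set in $\Omega_0$ contains $\K_a\chi_i$ iff its outlook is $P_i$. It contains $\chi=\bigvee_i\K_a\chi_i$ iff its outlook is not in $Y$.

Suppose that $X\in\Omega_0$ has outlook $P_i$ and contains $\H_a(\phi_i\wedge\theta)$ for some formula $\theta$. Let $O$ be the set of outlooks of those $X'\in\Omega_1$ that contain $\K_a(\phi_i\wedge\theta)$. By Lemma~\ref{H child}, whenever $\H_a\psi\notin X$, one of these sets $X'$ omits $\psi$, and hence omits $\K_a\psi$. Taking $\psi=\bot$ shows that $O\ne\varnothing$. Therefore $O$ is a move for $(P_i,\phi_i)$. If $\theta=\neg\chi$, then $O\subseteq Y$. If $\theta=\chi_j$, then $O=\{P_j\}$. By~(\ref{no move}), set $X$ contains neither $\H_a(\phi_i\wedge\neg\chi)$ nor $\H_a(\phi_i\wedge\chi_j)$ for $j\ge i$.

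Let $\K_\varnothing\delta\to\neg\chi$ be the instance of Finite Surprise for these $\chi_i$ and $\phi_i$. We have shown that all members of $\Omega_0$ contain $\delta$. By Lemma~\ref{K child}, they all contain $\K_\varnothing\delta$, and hence $\neg\chi$. But a set with outlook $P_1$ contains $\chi$, a contradiction.
\end{proof}

\begin{lemma}\label{R2}
Under the assumptions made for the third skeleton, there is a skeleton $R$ such that the number of branching steps in histories of $ETS(R)$ is bounded.
\end{lemma}
\begin{proof}
Fix a function $r$ and moves $O(P,\phi)$ that show $\mathcal P_0$ to be ranked. Use the set of choices $V_0$. From views with flag $0$, let $R$ agree with $R_0$. From view $(P,1)$, a vote for a formula $\H_a\phi\in P$ leads to the views $(P',1)$ with $P'\in O(P,\phi)$. Any other vote counts as a vote for $\H_a\top$.

Condition (R2) is trivial. Conditions (R1) and (R3) follow from Lemma~\ref{R0} and the definition of a move. So does (R4) for $C=\{a\}$, by the last claim of Lemma~\ref{shares}. To get (R4) for $C=\varnothing$, apply Lemma~\ref{R0} to any view with flag $0$. After the first step of a history all flags are $1$. From then on, the rank never increases, and it decreases at each branching step.
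\end{proof}

\subsubsection*{Completeness: Final Steps}

In the next three proofs, $\phi$ is an unprovable formula, $X_0$ contains $\neg\phi$, and $\Gamma$ is the least suitable set that contains $\phi$. The type $(X_0\cap\Gamma,0)$ omits $\phi$. So, by Lemma~\ref{truth}, for every skeleton $R$, formula $\phi$ fails at a history of length $0$ in $ETS(R)$. In each case the other direction is Theorem~\ref{sound}.

\begin{theorem}\label{separate}
The following are equivalent: $\vdash\phi$; formula $\phi$ is valid in all finite systems; formula $\phi$ is valid in all deterministic systems. This property of $\phi$ is decidable.
\end{theorem}
\begin{proof}
An unprovable formula fails in the finite system $ETS(R_0)$. By Lemma~\ref{hide}, it also fails in a deterministic system. To decide provability, search in parallel for a proof and, using Lemma~\ref{check}, for a finite countermodel.
\end{proof}

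\begin{theorem}\label{fragments}
Suppose that $\phi$ does not use $\H_\A$, or that it uses neither $\K_\varnothing$ nor $\H_\varnothing$. Then $\vdash\phi$ iff $\phi$ is valid in all finite deterministic systems.
\end{theorem}
\begin{proof}
In the first case, the skeleton of Lemma~\ref{R1} gives a finite deterministic countermodel.

In the second case, let $n$ be the nesting depth of $\H$ in $\phi$. Add to $ETS(R_0)$ a clock with values $0,\dots,n$ that all agents see. Each transition advances the clock, except that a state with value $n$ has only itself as a successor. For an old history $h$ of length $k\le n$, let $h^*$ be its copy whose clock starts at $0$. If $C\neq\varnothing$, then the histories $\approx_C$-equivalent to $h^*$ are exactly the histories $g^*$ with $g\approx_C h$. If $k<n$, their one-step extensions correspond as well. By induction on formulae, $h$ and $h^*$ agree on all formulae that avoid the empty coalition and have $\H$-depth at most $n-k$. Hence $\phi$ fails in the new system. Its histories have at most $n$ branching steps, so Lemma~\ref{hide} applies.
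\end{proof}

\begin{theorem}\label{one agent}
If $|\A|=1$, then $\vdash^+\phi$ iff $\phi$ is valid in all finite deterministic systems. This property of $\phi$ is decidable.
\end{theorem}
\begin{proof}
Take $X_0$ consistent with respect to $\vdash^+$, and include $\H_a\top$ when forming $\Gamma$. Lemmas~\ref{R2} and~\ref{hide} give a finite deterministic countermodel. Decidability follows as in Theorem~\ref{separate}.
\end{proof}

\section{Non-Axiomatizability}\label{negative}

In this section $\A$ contains two distinct agents $a$ and $b$. For $c\in\{a,b\}$, the other of the two is denoted by $\bar c$.

\begin{theorem}\label{main}
If $|\A|\ge2$, then the set of formulae valid in all finite deterministic systems is $\Pi^0_1$-complete, and hence is not recursively enumerable. This holds already for formulae of modal depth at most three.
\end{theorem}

A {\em rule} is a function $f:\Sigma^2\to\Sigma$ on a finite alphabet $\Sigma\ni0$ such that $f(0,0)=0$. It acts on words by
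$$F(x_0x_1\dots x_n)=f(x_0,x_1)f(x_1,x_2)\dots f(x_{n-1},x_n).$$
The rule is {\em nilpotent} if there is $d$ such that $F^d(u)=0$ for all $u\in\Sigma^{d+1}$. The same then holds for every larger $d$. We use Kari's theorem~\cite{k92}, which is proved for cellular automata with a two-cell neighborhood and a spreading state by reduction from the halting problem: {\em the set of nilpotent rules is $\Sigma^0_1$-complete.}

\subsubsection*{The Queue Formula}

Fix a rule $f$ and a new symbol $\#$, the {\em bell}.

\begin{definition}
A {\em label} is a triple $\ell=(x_a,x_b,\rho)$. The {\em signals} $x_a$ and $x_b$ are either both in $\Sigma$ or both equal to $\#$; in the latter case $\ell$ is a {\em bell label}. The {\em role} $\rho$ is one of ${\sf front}_a$, ${\sf front}_b$, ${\sf wait}_a$, ${\sf wait}_b$, and ${\sf idle}$. The only idle labels are $(0,0,{\sf idle})$ and $(\#,\#,{\sf idle})$.
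\end{definition}

\begin{definition}\label{legal}
A label $\ell'=(x'_a,x'_b,\rho')$ is a {\em legal successor} of $\ell=(x_a,x_b,\rho)$ in the following two cases:
\begin{enumerate}
\item $\ell=(\#,\#,{\sf idle})$;
\item $\ell$ is not a bell label, $\rho'=\rho$, and, if $\ell'$ is not a bell label and $\rho\in\{{\sf front}_c,{\sf wait}_c\}$, then $x'_{\bar c}=f(x_c,x'_c)$.
\end{enumerate}
\end{definition}

A bell label that is not idle has no legal successors. Any other label with role ${\sf front}_c$ has exactly one legal successor for each value of $x'_c\in\Sigma\cup\{\#\}$.

Take a variable $p_\ell$ for each label $\ell$. Write ${\sf start}_c$ for the variable of the label $(0,0,{\sf front}_c)$, and ${\sf end}_c$ for that of $(\#,\#,{\sf front}_c)$. Let $\theta_f$ be the conjunction of the following formulae, over all labels $\ell,\ell'$ and both $c\in\{a,b\}$:
\begin{enumerate}
\item[(Q1)] $p_\ell\to\neg p_{\ell'}$, if $\ell\ne\ell'$;
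\item[(Q2)] $p_\ell\to\K_\A p_\ell$;
\item[(Q3)] $p_\ell\to\K_c\bigvee\{p_{\ell''}\mid\ell''\text{ has the same $c$-signal as }\ell\}$;
\item[(Q4)] $p_\ell\to\neg\H_\A p_{\ell'}$, if $\ell'$ is not a legal successor of $\ell$;
\item[(Q5)] $p_\ell\to\H_\A p_{\ell'}$, if $\ell$ has a front role and $\ell'$ is a legal successor of $\ell$;
\item[(Q6)] ${\sf end}_c\to\neg\K_{\bar c}\H_\A\neg\,{\sf start}_{\bar c}$.
\end{enumerate}
Let $\Theta_f$ be ${\sf start}_a\wedge\K_\varnothing\theta_f$. It has modal depth three. We say that a history {\em has label} $\ell$ if it satisfies $p_\ell$. A history may have no label.

\subsubsection*{From a System to Nilpotency}

\begin{lemma}\label{to nilpotent}
If $\Theta_f$ holds at a history of a deterministic system with $N$ states, then $F^N(u)=0$ for all $u\in\Sigma^{N+1}$.
\end{lemma}
\begin{proof}
Formula $\theta_f$ holds at all histories. Call a step of a history a {\em fault} if the prefixes before and after it both have labels, and the second label is not a legal successor of the first. By (Q2), (Q4), and Lemma~\ref{surprise}, the value $\|\cdot\|$ drops at each fault. Thus every history has at most $N-1$ faults.

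Take any $v\in\Sigma^{2N+1}$. Let $L$ be the length of the word $0\,v^{N^2}\#$, which contains $N^2$ consecutive copies of $v$. Let $g_0$ be a history that satisfies ${\sf start}_a$, and let $t_0$ be its length. Put $t_r=t_0+rL$, and call the moments $t_r,\dots,t_{r+1}-1$ {\em round} $r$. Let $c_r=a$ for even $r$ and $c_r=b$ for odd $r$.

\smallskip\noindent{\em Building the queue.}
We define histories $h_0,\dots,h_N$. Suppose that $g_r$ has length $t_r$ and satisfies ${\sf start}_{c_r}$. By repeated use of (Q5), extend it to a history $h_r$ of length $t_{r+1}-1$ whose role throughout round $r$ is ${\sf front}_{c_r}$ and whose $c_r$-signals in this round spell $0\,v^{N^2}\#$. Then $h_r\Vdash{\sf end}_{c_r}$. By (Q6), there is $h'\approx_{c_{r+1}}h_r$ such that $h'\nVdash\H_\A\neg\,{\sf start}_{c_{r+1}}$. Hence some $h''\approx_\A h'$ has a one-step extension $g_{r+1}$ that satisfies ${\sf start}_{c_{r+1}}$. This continues the construction.

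By construction, $h_j|t\approx_{c_{j+1}}h_{j+1}|t$ for all $j<N$ and $t<t_{j+1}$. Let $t$ be a moment of round $r\le N$. Starting from $h_r|t$ and applying (Q3) repeatedly, we obtain:
\begin{enumerate}
\item[(i)] each of $h_r|t,\dots,h_N|t$ has a label, and it is a bell label iff $t=t_{r+1}-1$;
\item[(ii)] for $r\le j<N$, the histories $h_j|t$ and $h_{j+1}|t$ have the same $c_{j+1}$-signal.
\end{enumerate}

\smallskip\noindent{\em Finding an idle member.}
History $h_N$ has fewer than $N$ faults. So there is $r<N$ such that it has no fault between moments $t_r$ and $t_{r+1}$. By (i), it has a bell label at moment $t_{r+1}-1$ and has a label at moment $t_{r+1}$. This step is not a fault, so the bell label is idle by Definition~\ref{legal}. By the same definition, the role of $h_N$ does not change during round $r$. Therefore $h_N$ is idle throughout that round.

\smallskip\noindent{\em Reading off the computation.}
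The histories $h_r,\dots,h_{N-1}$ have fewer than $N^2$ faults in total. Hence one of the copies of $v$ in round $r$ occupies an interval of moments within which none of them has a fault. For $r\le j\le N$, let $x^j\in\Sigma^{2N+1}$ be the word formed by the $c_j$-signals of $h_j$ in this interval. Then $x^r=v$, and $x^N$ consists of zeros. For $j<N$, by (ii), the two words of signals of $h_j$ are $x^j$ and $x^{j+1}$. The role of $h_j$ is constant on the interval. Thus, with $\tau$ denoting deletion of the first letter, Definition~\ref{legal} gives
\begin{equation}\label{link}
F(x^j)=\tau(x^{j+1})\qquad\text{or}\qquad\tau(x^j)=F(x^{j+1}).
\end{equation}
If the role is idle, then both words consist of zeros and both equations hold.

The operations $F$ and $\tau$ commute, and they map words of zeros to words of zeros. For $k\le N$, call $x\in\Sigma^{2N+1}$ {\em $k$-null} if $F^k\tau^k(x)$ consists of zeros. By~(\ref{link}), for $k<N$ the word $F^{k+1}\tau^{k+1}(x^j)$ equals either $\tau^2F^k\tau^k(x^{j+1})$ or $F^2F^k\tau^k(x^{j+1})$. So if $x^{j+1}$ is $k$-null, then $x^j$ is $(k+1)$-null. Since $x^N$ is $0$-null, the word $v=x^r$ is $(N-r)$-null, and hence $N$-null. Finally, $\tau^N(v)$ is an arbitrary word of length $N+1$.
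\end{proof}

\subsubsection*{From Nilpotency to a System}

Suppose that $F^d(u)=0$ for all $u\in\Sigma^{d+1}$, where $d\ge2$. A {\em register} is a word $u\in\Sigma^{d+1}$ or the symbol $\#$. Let $\bar0$ be the register of zeros. For $u\ne\#$ and $y\in\Sigma$, let $u\cdot y=\tau(uy)$, and let $u\cdot\#=\#$. For $0\le i\le d$, let $\sigma_i(u)$ be the last letter of $F^i(u)$, and let $\sigma_i(\#)=\#$. For $u\ne\#$, $y\in\Sigma$, and $i<d$, we have
\begin{equation}\label{register}
\sigma_d(u)=0,\qquad\sigma_0(u\cdot y)=y,\qquad\sigma_{i+1}(u\cdot y)=f(\sigma_i(u),\sigma_i(u\cdot y)).
\end{equation}
Write $i^+$ for $\min(i+1,d)$.

\begin{definition}\label{queue}
The states of system $S_f$ are a sink $\dagger$ and all triples $(i,c,u)$, where $0\le i\le d$ is a position in the queue, $c\in\{a,b\}$, and $u$ is a register.

In state $(i,c,u)$, agent $c$ observes $(i,u)$ and agent $\bar c$ observes $(i^+,u)$. In the sink, both observe $\dagger$. Other agents observe nothing. Two states are indistinguishable to an agent if she makes the same observation in them.

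The sink has no label. State $(i,c,u)$ has the label with $c$-signal $\sigma_i(u)$ and $\bar c$-signal $\sigma_{i^+}(u)$. Its role is ${\sf front}_c$ if $i=0$, ${\sf wait}_c$ if $0<i<d$, and ${\sf idle}$ if $i=d$. Variable $p_\ell$ is true exactly in the states with label $\ell$.

The set of choices is $\Sigma\cup\{\#\}$. Under profile $\s$,
\begin{enumerate}
\item state $(i,c,u)$ with $u\ne\#$ goes to $(i,c,u\cdot(\s)_a)$;
\item state $(d,c,\#)$ goes to $(d-1,c,\bar0)$ if $(\s)_{\bar c}=\#$, and to $(d,c,\bar0)$ otherwise;
\item state $(i,c,\#)$ with $0<i<d$ may go to $(i-1,c,\bar0)$ or to $\dagger$;
\item states $(0,c,\#)$ and $\dagger$ go to $\dagger$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{neighbor}
If a history $h$ of $S_f$ ends in $(0,c,\#)$, then some history $h'\approx_{\bar c}h$ ends in $(1,\bar c,\#)$.
\end{lemma}
\begin{proof}
All states of $h$ have the form $(i,c,u)$. Replace each of them by $(i^+,\bar c,u)$, in which agent $\bar c$ makes the same observation. We show that the result becomes a history after changing only votes of agent $c$.

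Steps of kind 1 remain steps under the same votes. Any other step of $h$ goes from $(i,c,\#)$ to $(k,c,\bar0)$, where either $k=i-1$ or $k=i=d$. If $i^+<d$, then $k^+=i^+-1$, and the new step is of kind 3 under any votes. If $i^+=d$, then $k^+\in\{d-1,d\}$. In state $(d,\bar c,\#)$ the choice between these two positions belongs to agent $c$, so we set her vote accordingly.
\end{proof}

\begin{lemma}\label{to system}
If $f$ is nilpotent, then $\Theta_f$ holds at a history of a finite deterministic system.
\end{lemma}
\begin{proof}
We check that $\theta_f$ is valid in $S_f$. Condition (Q1) is clear. Each of $a$ and $b$ recognizes the sink, and outside it her observation determines her signal. This gives (Q3). Their two observations together determine $i$ and $u$, and also $c$ if $i<d$. So they determine the label, which gives (Q2).

For (Q4), it suffices that every labelled state has, under every profile, a successor that is the sink or carries a legal label. For kind 1 this follows from~(\ref{register}), for kind 2 every label is legal, and for kinds 3 and 4 the sink is a successor.

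In (Q5), the label $\ell$ has a legal successor, so the current state is $(0,c,u)$ with $u\ne\#$. Coalition $\A$ knows this state. If $a$ votes for the $c$-signal of $\ell'$, then by~(\ref{register}) the next label is the legal successor of $\ell$ with that $c$-signal, which is $\ell'$.

For (Q6), let $h\Vdash{\sf end}_c$ and take $h'$ from Lemma~\ref{neighbor}. Since $1<d$, under every profile $h'$ may continue to $(0,\bar c,\bar0)$, where ${\sf start}_{\bar c}$ is true. Thus $h'\nVdash\H_\A\neg\,{\sf start}_{\bar c}$.

Hence $\Theta_f$ holds at the one-state history $(0,a,\bar0)$. Only steps of kind 3 are branching. Each of them lowers the position or enters the sink, and no step raises the position. So a history has fewer than $d$ branching steps. By Lemma~\ref{hide}, there is a finite deterministic system in which $\neg\Theta_f$ is not valid.
\end{proof}

\subsubsection*{Non-Axiomatizability: Final Steps}

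By Lemmas~\ref{to nilpotent} and~\ref{to system}, formula $\neg\Theta_f$ is valid in all finite deterministic systems iff $f$ is not nilpotent. This formula is computable from $f$, so Kari's theorem gives $\Pi^0_1$-hardness. Conversely, by Lemma~\ref{check}, the formulae that fail in some finite deterministic system can be enumerated. This completes the proof of Theorem~\ref{main}.

\section{Conclusion}

For a finite set of agents with perfect recall, the logic of knowledge and know-how detects neither finiteness nor determinism, but it detects their combination. The resulting logic needs one more axiom schema for a single agent, and it has no recursive axiomatization for two or more agents. The reduction uses two coalitions neither of which contains the other. We leave open whether the fragments whose coalitions form a chain, such as $\varnothing\subset\{a\}\subset\{a,b\}=\A$, are always decidable.

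\end{document}
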